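\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}

\title{The computational price of heavy-tailed covariates\\ in high-dimensional quantile prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Gibbs posteriors for quantile prediction come with guarantees that require only a first moment of the covariates. We ask how many moments are needed when the estimator must also be computed efficiently. Consider an $s$-sparse linear quantile model in dimension $d$, with no contamination, whose covariates satisfy a small-ball condition and have $p$ bounded moments, $1\le p\le2$. The minimax estimation error from $n$ observations is of order $\sqrt{s\log(d/s)/n}$ for every $p$. A linear-time exponential weights method attains $\min\{1,\sqrt s\,(\log(d/s)/n)^{1-1/p}\}$. Our main result shows that this slower rate is optimal for statistical query algorithms and for low-degree tests, for every $p<2$ and sample sizes up to about $s^2$. Two moments are thus the exact threshold for a gap between statistics and computation in these models. For $4/3\le p\le2$, the sample size needed by efficient methods is $s^{p/(2(p-1))}$ up to logarithms. The lower bound covers arbitrary predictors and noiseless measurements. On the same instances, the Student Gibbs posterior concentrates at the minimax rate, while its Langevin diffusion, started from the prior, stays away from the truth for a time $d^{\,cs^2/n}$. The proof hides the signal in three nearly symmetric random variables whose sum is a nonzero constant.
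\end{abstract}

\section{Introduction}

Data in finance, economics and genomics often have more covariates than observations, and these covariates often have heavy tails. This paper studies what such tails cost in sparse quantile prediction.

Quantile regression \cite{KB} needs no moment of the noise. In high dimension it is usually combined with an $\ell_1$ penalty \cite{BC} or an $\ell_0$ penalty \cite{CL}, under light-tail conditions on the design. Mai \cite{Mai} proposed instead a Gibbs posterior built on the scaled Student prior of \cite{DT}, to be computed by Langevin Monte Carlo. For a bounded loss satisfying a Bernstein condition, he obtained the rate $s\log(d)/n$, and the only moment of the design in his bound is the first. Running time is not analysed there. This raises the question of whether such a rate is available to an efficient method under so few moments.

Two lines of work bear on this question. The first concerns heavy-tailed designs. In the noiseless case, Lecu\'e and Mendelson \cite{LM} showed that $\ell_0$ minimization needs only a small-ball condition, whereas basis pursuit needs nearly $\log d$ moments for uniform recovery. Their obstruction is specific to one algorithm. Multistage mirror descent \cite{GW,JKT} with robust gradients reaches the rate $s\log(d)/n$ when the gradient has a finite variance \cite{MG}. The recent work \cite{ZZZW} also studies robust sparse gradient methods under heavy-tailed designs, and gives a lower bound for uniform estimation of the gradient.

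The second line concerns computational lower bounds for sparse regression. The known hard instances use either a design that is nearly singular in a sparse direction \cite{ZWJ,BDT,KKMR}, or contaminated data \cite{BB,LN}. We know of no earlier result showing that a lack of moments alone makes the problem hard.

We show that it does, and we find the exact price. Suppose that each covariate has $p$ bounded moments and that the small-ball condition holds in every direction with fixed constants. Up to logarithms, the following sample sizes are needed to estimate a unit $s$-sparse vector to a small constant error.
\begin{center}
\begin{tabular}{lccc}
\hline\hline
 & $p\ge2$ & $4/3\le p<2$ & $1\le p<4/3$\\ \hline
unrestricted estimators & $s$ & $s$ & $s$\\
efficient estimators & $s$ & $s^{p/(2(p-1))}$ & at least $s^2$\\
\hline\hline
\end{tabular}
\end{center}
In the last row, the upper bounds are attained in linear time. The lower bounds are unconditional theorems in two standard restricted models, statistical queries and low-degree tests. They are evidence of hardness for general polynomial-time algorithms, not a proof of it. We also determine the whole error rate in these models for $n$ up to about $s^2$, and prove directly that the Langevin diffusion underlying \cite{Mai} is trapped. Finally, we show that a gap persists for every $p<2$ when all linear forms of the design have $p$ bounded moments.

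Our upper bounds adapt known techniques. The new part is the construction behind the lower bounds. Choose one of the triples
\[
(1,0,0),\quad(3,-1,-1),\quad(7,-3,-3),\quad(15,-7,-7),\quad\dots
\]
with probabilities $\frac12,\frac14,\frac18,\frac1{16},\dots$, and permute it at random. Each coordinate is then exactly symmetric, yet the sum is always $1$. Such behaviour of non-integrable variables is classical \cite{Sim,RS}. Multiplying by a random sign gives three covariates, each independent of that sign, which add up to it. We place them at random positions in the support and stop the doubling at a level that a given column almost never displays. The $p$-th moment of the resulting design is bounded precisely in the range where clipping the covariates fails.

Section \ref{sc:model} describes the problem, the methods and the models of computation. Section \ref{sc:theory} states the results, Section \ref{sc:hard} constructs the hard designs, and Section \ref{sc:concl} concludes. The proofs are in Appendix \ref{sc:proofs}.

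\section{Model and method}\label{sc:model}

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $\one_S$ is the indicator vector of $S\subset\{1,\dots,d\}$. We write $\cK$ for the Kullback--Leibler divergence and $P\phi=\int\phi\,{\rm d}P$. The coordinates of $X$ are $X^{(j)}$, and $\sgn(0)=1$.

\subsection{Problem statement}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)\in\mathbb R\times\mathbb R^d$. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of $Y$ is $X^\top\theta^*$, where
\[
\|\theta^*\|_0\le s\le n\le d,\qquad \|\theta^*\|\le C_1,\qquad C_1\ge1 .
\]
Put $\xi=Y-X^\top\theta^*$ and $\ell_\tau(y,x)=(y-x)(\tau-1_{\{y\le x\}})$. The empirical risk, and the excess risk of a measurable predictor $f$, are
\[
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_\tau(Y_i,X_i^\top\theta),\qquad
\cE(f)=\E\,\E\big[\ell_\tau(Y,f(X))-\ell_\tau(Y,X^\top\theta^*)\mid X\big].
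\]
We write $\cE(\theta)$ when $f(x)=x^\top\theta$.

\subsection{Two exponential weights methods}

The first method is the Gibbs posterior of \cite{Mai}, without the truncation of its prior to a large $\ell_1$ ball:
\[
\hat\rho_\lambda(\theta)\propto e^{-\lambda r_n(\theta)}\pi(\theta),\qquad
\pi(\theta)\propto\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},\qquad\varsigma=\frac1{nd}.
\]
Its Langevin diffusion, driven by a Brownian motion $W$, is
\begin{equation}\label{eq:lang}
{\rm d}\vartheta_t=\nabla\log\hat\rho_\lambda(\vartheta_t)\,{\rm d}t+\sqrt2\,{\rm d}W_t .
\end{equation}

The second method is the exponentiated gradient algorithm \cite{KW}, with clipped covariates and with restarts as in \cite{GW,JKT,MG}. A \emph{stage} takes an $s$-sparse centre $\theta_0$, a radius $R$, a clipping level $T$ and $m$ fresh observations. Put $B=\sqrt{2s}\,R$, and let $w_1$ be uniform on the $2d$ vectors $u=\pm Be_j$. For $t=1,\dots,m$, set
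\[
\theta_t=\theta_0+\sum_uw_t(u)\,u,\qquad
g_t=\tilde X_t\,(1_{\{Y_t\le X_t^\top\theta_t\}}-\tau),\qquad
w_{t+1}(u)\propto w_t(u)\,e^{-g_t^\top u/(BT)},
\]
where $\tilde X_t$ is $X_t$ with each coordinate clipped to $[-T,T]$. The stage returns $\bar\theta=m^{-1}\sum_t\theta_t$.

The first stage has centre $0$ and radius $C_1$. Each later stage halves the radius and is centred at the previous $\bar\theta$, with all but its $s$ largest coordinates in absolute value set to zero. The estimator $\hat\theta$ is the output of the last stage that can be completed. It costs $O(nd)$ operations.

\subsection{Models of computation}

A \emph{statistical query} algorithm sees the law $P$ of $(Y,X)$ through the oracle ${\rm VSTAT}(n)$ of \cite{FGRVX}, which models a sample of size $n$. It adaptively submits arbitrary functions $\phi$ with values in $[0,1]$. For each it receives a number within
\[
\max\Big\{\frac1n,\ \sqrt{\frac{P\phi\,(1-P\phi)}n}\Big\}
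\]
of $P\phi$. Any such answer is called valid. Only the number of queries is limited.

A statistic has \emph{column degree} at most $D$ if it is a sum of square-integrable terms, each depending on the responses and on at most $D$ columns of the design matrix. This is a form of coordinate degree \cite{Hop,Kun}. It includes all polynomials of degree $D$, also after each column has been clipped, normalized or ranked.

\section{Theoretical guarantee}\label{sc:theory}

\subsection{Assumptions}

\begin{assume}\label{a:mom}
For some $p\in[1,2]$ and $C_{\rm x}\ge1$, we have $\E|X^{(j)}|^p\le C_{\rm x}^p$ for all $j$.
\end{assume}

The case $p=1$ is the coordinatewise form of Assumption 1 in \cite{Mai}.

\begin{assume}\label{a:noise}
For some $f_0>0$, almost surely $\PP(\xi\le0\mid X)=\tau$ and $|\PP(\xi\le t\mid X)-\tau|\ge f_0\min(|t|,1)$ for all $t$.
\end{assume}

This holds when the conditional density of $\xi$ is at least $f_0$ on $[-1,1]$. It allows Cauchy and heteroscedastic noise.

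\begin{assume}\label{a:ball}
For some $\kappa,\beta\in(0,1]$, we have $\PP(|X^\top v|\ge\kappa\|v\|)\ge\beta$ for all $v\in\mathbb R^d$.
\end{assume}

This is the small-ball condition of \cite{LM}. We impose it in all directions, which makes our lower bounds stronger.

With $u=f(X)-X^\top\theta^*$, Assumption \ref{a:noise} gives
\begin{equation}\label{eq:knight}
\cE(f)=\E\int_0^u\big(\PP(\xi\le t\mid X)-\tau\big)\,{\rm d}t\ \ge\ \frac{f_0}2\,\E\min(u^2,|u|).
\end{equation}
Together with Assumption \ref{a:ball}, and with $\mu_0=f_0\beta\kappa^2/2$, this yields
\begin{equation}\label{eq:growth}
\cE(\theta)\ge\mu_0\min(\|\theta-\theta^*\|^2,\|\theta-\theta^*\|).
\end{equation}

\subsection{Main results}

\subsubsection{Rates without computational constraint}

Let $\tilde\theta$ minimize, over $s$-sparse vectors, the criterion
\[
D_n(\theta)=\max_{\|v\|_0\le2s}\frac1n\sum_{i=1}^n\sgn(X_i^\top v)\,(1_{\{Y_i\le X_i^\top\theta\}}-\tau).
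\]
This is a quantile version of the sparse regression depth estimator \cite{Gao}.

\begin{prop}\label{p:stat}
Let Assumptions \ref{a:noise} and \ref{a:ball} hold.

(a) Put $V=s\log(ed/s)+\log(1/\varepsilon)$. There is $C$, depending only on $f_0,\kappa,\beta$, such that for $n\ge CV$ we have $\|\tilde\theta-\theta^*\|\le C\sqrt{V/n}$ with probability at least $1-\varepsilon$.

(b) Suppose also that Assumption \ref{a:mom} holds with $p=1$ and that $|\xi|\le C_\xi$, where $C_\xi\ge1$. Take $\lambda=\eta n$ with $0<\eta\le f_0^2/(12C_\xi)$. Then
\[
\E\,\E_{\theta\sim\hat\rho_\lambda}\min(\|\theta-\theta^*\|^2,1)\le\frac{C_{\rm x}+4s\log(1+C_1nd)}{\eta^2\beta\kappa^2\,n}.
\]
\end{prop}

The rate in (a) is already minimax for Gaussian design and noise \cite{BLT}. So the tails of the design have no effect on the statistical difficulty of estimation.

\subsubsection{Rates in linear time}

For $p>1$, put $p'=p/(p-1)$, $K=230\,C_{\rm x}/\mu_0$ and $\cL=\log\{4d\log_2(2C_1)/(s\varepsilon)\}$. A stage of radius $R$ is run with
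\[
m=\Big\lceil\cL\Big(\frac{K\sqrt s}{\min(R,1)}\Big)^{p'}\Big\rceil,\qquad T=C_{\rm x}(m/\cL)^{1/p}.
\]

\begin{theorem}\label{t:up}
Let Assumptions \ref{a:mom}--\ref{a:ball} hold with $1<p\le2$, and let $n\ge4K^{p'}\log_2(2C_1)\,s^{p/(2(p-1))}\cL$. With probability at least $1-\varepsilon$,
\[
\|\hat\theta-\theta^*\|\le K\sqrt s\,\Big(\frac{6\cL}n\Big)^{1-1/p},\qquad
\cE(\hat\theta)\le\mu_0K^2\,s\,\Big(\frac{6\cL}n\Big)^{2-2/p}.
\]
\end{theorem}

For $p=2$ this is the minimax rate. For $p<2$ it is polynomially slower than Proposition \ref{p:stat}. The same is true of prediction: by Lemma \ref{l:stage} below, one stage centred at $\tilde\theta$ and run on fresh data has excess risk of order at most $s(\log(ed/s)/n)^{3/2-1/p}$. The exponent $1-1/p$ is familiar from mean regression with heavy-tailed noise \cite{SZF}, where it is a statistical limit. Here it turns out to be a computational one.

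\subsubsection{Computational lower bounds}

Let $\mathcal P_p$ be the class of laws satisfying Assumptions \ref{a:mom}--\ref{a:ball} with the fixed constants
\[
C_1=1,\quad C_{\rm x}=2,\quad f_0=\tfrac13\min(\tau,1-\tau),\quad\kappa=\tfrac18,\quad\beta=\tfrac1{50}.
\]
Put
\[
\psi_p(N)=\min\big\{1,\ \sqrt s\,N^{-(1-1/p)}\big\}.
\]
The following is our main theorem. We take $s$ even only for convenience.

\begin{theorem}\label{t:main}
Let $1\le p<2$. There are $c,s_0>0$, depending only on $p$, such that the following hold for all even $s\ge s_0$ and all $d\ge s^3$.

(a) Let $A\ge1$ be an integer and $s\le n\le cs^2/(A^2\log s)$. Consider any randomized algorithm that makes at most $d^A$ queries to ${\rm VSTAT}(n)$ and returns a vector $\check\theta$ and a measurable predictor $\check f$. There are a law in $\mathcal P_p$ and valid answers for which, with probability at least $0.99$,
\[
\|\check\theta-\theta^*\|\ge c\,\psi_p(An),\qquad\cE(\check f)\ge c\,f_0\,\psi_p(An)^2 .
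\]

(b) Let $s\log d\le n\le cs^2$. There are laws $Q$ and $(P_S)_{|S|=s}$ in $\mathcal P_p$, with $\theta^*=0$ under $Q$ and $\|\theta^*\|=\delta\ge c\,\psi_p(n/\log d)$ under every $P_S$, with the following property. For uniformly random $S$, every statistic $F$ of column degree at most $cs^2/n$ satisfies
\[
\big|\E_SP_S^{\otimes n}F-Q^{\otimes n}F\big|\le2d^{-1/12}\sqrt{{\rm Var}_{Q^{\otimes n}}F}.
\]
\end{theorem}

An estimator with error below $\delta/2$ would tell $Q$ from $P_S$, and part (b) says that no low-degree statistic separates them. Theorem \ref{t:up}, or the estimator $0$ when $n$ is too small for it, has error $O(\psi_p(n/\log d))$. The two bounds therefore agree up to a constant, including the logarithm. Part (a) is also sharp in its own model for fixed $A$; see Remark \ref{r:sq}. Since $\psi_p(N)=1$ exactly when $N\le s^{p/(2(p-1))}$, we obtain the table in the introduction.

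\begin{rmk}
When $An$ in part (a), or $n/\log d$ in part (b), is below a small multiple of $s^{p/(2(p-1))}$, the hard instances have $X^\top\theta^*=\pm1$, and the proof reveals this value to the algorithm. The estimation and testing bounds then hold for $Y=X^\top\theta^*+\xi$ with any independent noise, including Gaussian noise and $\xi=0$. In these models of computation, no efficient decoder has the moment-free guarantee of $\ell_0$ minimization in \cite[Theorem D]{LM}.
\end{rmk}

The laws in part (b) satisfy $|\xi|\le4$. By Proposition \ref{p:stat}(b), the Gibbs posterior concentrates on them at the rate $\sqrt{s\log(d)/n}$. Its sampler does not get there.

\begin{theorem}\label{t:lang}
In the setting of Theorem \ref{t:main}(b), let the data come from any $P_S$. Take $\lambda=\eta n$ with $0<\eta\le f_0^2/96$, and start the diffusion \eqref{eq:lang} from $\pi$. With probability at least $1-9/\log d$,
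\[
\|\vartheta_t-\theta^*\|\ge\delta/2\qquad\text{for all }t\le d^{\,cs^2/n}.
\]
\end{theorem}

Assumption \ref{a:mom} controls only single coordinates. The last result shows that the threshold $p=2$ is unchanged when all directions have comparable size.

\begin{theorem}\label{t:iso}
Let $1\le p<2$. There are $c,s_0>0$, depending only on $p$, such that the following holds for all even $s\ge s_0$, integers $A\ge1$, $d\ge s^{100A}$ and $s\le n\le cs^{2-p/2}/A^2$. For any algorithm as in Theorem \ref{t:main}(a), there are valid answers and a law satisfying Assumptions \ref{a:noise} and \ref{a:ball} with the constants of $\mathcal P_p$, such that $\|\theta^*\|=1$,
\[
(\E|X^\top v|^p)^{1/p}\le17\|v\|\qquad\text{for all }v\in\mathbb R^d,
\]
and, with probability at least $0.99$, $\|\check\theta-\theta^*\|\ge1/2$ and $\cE(\check f)\ge f_0/8$.
\end{theorem}

\section{The hard designs}\label{sc:hard}

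Fix $1<p<2$, a large even $s$, and $N\in[2s,s^2]$. For a small constant $c_0=c_0(p)$, put
\[
\delta=\min\{1,c_0\sqrt s\,N^{-(1-1/p)}\}.
\]
Let $L$ be the integer with $\delta N/s\le2^L<2\delta N/s$. Since $\delta N/s\ge\min(2,c_0s^{1/p-1/2})$, we have $1\le L\le\log_2(2s)$ for large $s$. For $0\le l\le L$, define
\[
\varrho_l=\min(1,\delta2^{lp/2}),\qquad b_l=\frac{\delta2^{-l}}{\varrho_l},\qquad a_l=2a_{l-1}+\frac{\varrho_l}\delta,\qquad a_{-1}=0 .
\]
The $b_l$ decrease, $b_0=a_0=1$, and $Z=\sum_lb_l\in[1,2]$. When $\delta=1$ we recover the doubling scheme of the introduction.

For $|w|\le1$, let $\nu_w$ have density $f_0$ on $[-2,2]$, mass $\tau-f_0(2+w)$ spread uniformly on $[-3,-2)$, and mass $1-\tau-f_0(2-w)$ spread uniformly on $(2,3]$. The map $w\mapsto\nu_w$ is affine, and
\begin{equation}\label{eq:nu}
\nu_w((-\infty,w+t])=\tau+f_0t\qquad\text{for }|t|\le1 .
\end{equation}

For $|S|=s$, an observation from $P_S$ is generated as follows.
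\begin{enumerate}
\item Draw a level $l$ with probability $b_l/Z$ and an independent uniform sign $\sigma$. Draw a sign $\omega$ with $\E[\omega\mid l,\sigma]=\varrho_l\sigma$.
\item Let $H_S$ be a uniformly random permutation of $\sigma(a_l,-a_{l-1},-a_{l-1},0,\dots,0)$. Write $\mu$ for the symmetric law of one of its coordinates.
\item Independently, let $G_S$ be uniform among the sign vectors with sum zero.
\item For $j\notin S$, draw independently a uniform sign $G_j$ and $H_j\sim\mu$.
\item Set $X=G+\sqrt s\,H$ and draw $Y\sim\nu_\omega$.
\end{enumerate}
Under $Q$, the sign $\omega$ is uniform, every coordinate is drawn as in step 4, and step 5 is unchanged. The vector $G$ is a discrete negative spike, as in \cite{BDT,KKMR}. It provides the small-ball condition orthogonally to $\one_S$, and $H$ provides it along $\one_S$.

We let algorithms see the finer observation $(\omega,Y,(\omega G_j,\omega H_j)_{j\le d})$, which determines $(Y,X)$. By symmetry, under all these laws the pair $(\omega,Y)$ has the same distribution and is independent of the $d$ coordinates $(\omega G_j,\omega H_j)$. Under $Q$ these coordinates are independent. For $I\subset S$, let $\Lambda_I$ be the likelihood ratio of $P_S$ to $Q$ for the coordinates in $I$. By exchangeability it does not depend on $S\supset I$, and $\chi_k=Q\Lambda_I^2-1$ depends only on $k=|I|$. The sequence $\chi_k$ is nondecreasing. Moreover ${\rm d}P_S/{\rm d}Q=\Lambda_S$, and integrating out the coordinates that are not shared gives
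\begin{equation}\label{eq:pair}
Q(\Lambda_S\Lambda_{S'})=1+\chi_{|S\cap S'|}.
\end{equation}

\begin{prop}\label{p:hard}
For a suitable $c_0(p)$ and all even $s\ge s_0(p)$, the following hold.

(a) $Q\in\mathcal P_p$ with $\theta^*=0$, and $P_S\in\mathcal P_p$ with $\theta^*=\theta_S:=\delta\one_S/\sqrt s$. Under both, $|\xi|\le4$. Under $P_S$, $\delta\le|X^\top\theta_S|\le1$ and $\sum_{j\in S}|X^{(j)}|\le s^2$.

(b) For an absolute constant $C_0\ge1$,
\[
\chi_k\le\frac{C_0k}N\quad\text{for }k\le\frac{s^2}{N\log s},\qquad\qquad\chi_s\le C_0s^2 .
\]
\end{prop}

For $p=1$ we use the family built for $p=5/4$. It lies in $\mathcal P_1$, and it has $\delta=1$ for large $s$ because $N^{1/5}\le s^{2/5}$.

\section{Conclusion}\label{sc:concl}

Under a small-ball condition, moments of the design are irrelevant to the minimax estimation rate in sparse quantile regression. They do determine what statistical query algorithms and low-degree tests can achieve. Below two moments, and for $n$ up to about $s^2$, nothing in these classes improves on clipping the covariates. In particular, the first-moment guarantee of the Gibbs posterior does not carry over to its Langevin diffusion started from the prior.

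Several questions remain open. Pairs of columns become informative in our construction at about $n=s^2$. We therefore do not know the efficient rate for larger $n$, or the exact sample size for $p<4/3$. The exponent in Theorem \ref{t:iso} is not matched by an upper bound. Finally, Theorem \ref{t:lang} concerns the continuous-time diffusion and does not address discretizations or data-dependent starts.

\appendix
\section{Proofs}\label{sc:proofs}

In the proofs, $C$ is an absolute constant and $C_p$ depends only on $p$. Both may change from line to line.

\subsection{Proofs for the upper bounds}

\begin{proof}[\bf Proof of Proposition \ref{p:stat}]
(a) Let $D$ be the population version of $D_n$. Half-spaces with $O(s)$-sparse normals, and intersections of two of them, have VC dimension at most $Cs\log(ed/s)$. The summands of $D_n$ are fixed linear combinations of indicators of such sets. The VC inequality therefore gives $|D_n-D|\le C\sqrt{V/n}$ on all $s$-sparse vectors, with probability at least $1-\varepsilon$. Since $D(\theta^*)=0$, we get $D(\tilde\theta)\le2C\sqrt{V/n}$. Taking $v=\tilde\theta-\theta^*$ gives $D(\tilde\theta)\ge f_0\beta\min(\kappa\|\tilde\theta-\theta^*\|,1)$, and the claim follows.

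(b) We use the standard PAC-Bayes argument \cite{Zha,DT}. Put
\[
J(\theta)=\E\min\{|X^\top(\theta-\theta^*)|^2,1\}\ge\beta\kappa^2\min(\|\theta-\theta^*\|^2,1).
\]
Lemma \ref{l:central} gives $\E\exp\{n\eta^2J(\theta)-\lambda[r_n(\theta)-r_n(\theta^*)]\}\le1$. Integrate against $\pi$, then apply the Donsker--Varadhan formula and Jensen's inequality. Since $\hat\rho_\lambda$ minimizes $\lambda\int r_n\,{\rm d}\rho+\cK(\rho\|\pi)$, we obtain for any fixed $\rho$
\[
n\eta^2\,\E\int J\,{\rm d}\hat\rho_\lambda\le\lambda\int\cE\,{\rm d}\rho+\cK(\rho\|\pi).
\]
Take $\rho=\pi(\cdot-\theta^*)$. Since $\int|\theta_j|\,{\rm d}\pi\le\varsigma$, the first term is at most $nC_{\rm x}d\varsigma=C_{\rm x}$. Since $\sqrt{\varsigma^2+(t+\theta_j^*)^2}\le\sqrt{\varsigma^2+t^2}\,(1+|\theta^*_j|/\varsigma)$, the second is at most $4s\log(1+C_1/\varsigma)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:up}]
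Suppose that a stage starts with $\|\theta_0-\theta^*\|\le R$. By Lemma \ref{l:stage} and the choice of $m$, with probability at least $1-e^{-\cL}$,
\[
\cE(\bar\theta)\le\frac{\mu_0}{16}\min(R^2,R).
\]
Then $\|\bar\theta-\theta^*\|\le R/4$ by \eqref{eq:growth}. The next centre is a nearest $s$-sparse vector to $\bar\theta$, so it is within $R/2$ of $\theta^*$, and the argument can be repeated.

At most $\log_2(2C_1)$ stages have radius at least $1$, and together they use at most $n/2$ observations. A completed stage has radius at least $\sqrt{s/n}\ge\sqrt{s/d}$. Hence at most $(4d/s)\log_2(2C_1)=\varepsilon e^{\cL}$ stages are completed, and all succeed with probability at least $1-\varepsilon$.

Let $R<1$ be the radius of the first stage that cannot be completed. Summing a geometric series of ratio $2^{p'}\ge4$ gives $\frac83\cL(K\sqrt s/R)^{p'}>n/2$, so $R\le K\sqrt s(6\cL/n)^{1/p'}$. The last completed stage had radius $2R$. Thus $\|\hat\theta-\theta^*\|\le R/2$ and $\cE(\hat\theta)\le\mu_0R^2/4$.
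\end{proof}

\begin{rmk}\label{r:sq}
For $1<p<2$, the error $O(\psi_p(n))$ is attained on $\mathcal P_p$ with polynomially many queries to ${\rm VSTAT}(n)$. As in \cite{Fel}, split each coordinate of the gradient of $\cE$ by sign and by the dyadic size $2^i\le n^{1/p}$ of $|X^{(j)}|$, grouping all sizes below $1$ together. The $i$-th piece is obtained with error $C2^i(n^{-1}+2^{-ip/2}n^{-1/2})$. These errors and the omitted tail sum to $O(n^{-(1-1/p)})$. Use the resulting vector as $g_t$, with $m=\lceil n\cL^2\rceil$ and $T$ a large multiple of $\sqrt m$. Inequality \eqref{eq:hedge} then gives $\cE(\bar\theta)=O(Bn^{-(1-1/p)})$, and the radius can be halved until it is $O(\psi_p(n))$.
\end{rmk}

\subsection{Proofs for the lower bounds}

\begin{proof}[\bf Proof of Proposition \ref{p:hard}]
\textit{Step 1: the quantile model.} Under $P_S$ we have $\sum_{j\in S}G_j=0$ and $\sum_{j\in S}H_j=\sigma\varrho_l/\delta$. Hence
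\[
X^\top\theta_S=\sigma\varrho_l=\E[\omega\mid X].
\]
Since $\nu_w$ is affine in $w$, the conditional law of $Y$ given $X$ is $\nu_{X^\top\theta_S}$. Under $Q$ it is $\nu_0$. Assumption \ref{a:noise} follows from \eqref{eq:nu}, and the bounds on $|\xi|$ and $|X^\top\theta_S|$ are immediate.

\textit{Step 2: moments.} Since $\varrho_l/\delta\le2^{lp/2}$ and $p<2$, we have $a_l\le C_p2^l$. Also $b_l\le\delta2^{-l}+2^{-l(1+p/2)}$. Therefore
\[
\E|\sqrt sH_j|^p\le3s^{p/2-1}\sum_{l\le L}b_la_l^p\le C_ps^{p/2-1}\big(\delta2^{L(p-1)}+1\big)
\le C_p\big(\delta^pN^{p-1}s^{-p/2}+s^{p/2-1}\big).
\]
The right side is at most $C_p(c_0^p+s^{p/2-1})\le1$ for small $c_0$ and large $s$. This gives Assumption \ref{a:mom} with $C_{\rm x}=2$. Moreover $\sum_{j\in S}|X^{(j)}|\le s+2\sqrt s\,a_L\le s+C_ps^{3/2}\le s^2$.

\textit{Step 3: small ball.} If $U,U'$ are independent and $U'$ is symmetric, then $\PP(|U+U'|\ge x)\ge\frac12\PP(|U|\ge x)$. The vectors $G$, $H_S$ and $H_{S^c}$ are independent and symmetric. Write a unit vector as $v=t\one_S/\sqrt s+v'$ with $v'\perp\one_S$.

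Suppose first that $\|v'\|\ge1/4$. We have $G^\top v=G^\top v'$ and $\E(G^\top v')^2\ge\|v'\|^2$. Generate $G_S$ from a uniform perfect matching of $S$, giving each pair opposite signs independently. Given the matching, $G^\top v'$ is a Rademacher sum of variance at most $2\|v'\|^2$. So $\E(G^\top v')^4\le12\|v'\|^4$. The Paley--Zygmund inequality gives $\PP(|G^\top v|\ge1/8)\ge3/64$, whence $\PP(|X^\top v|\ge1/8)\ge3/128>1/50$. Under $Q$, the same argument applies to every $v$.

Suppose now that $\|v'\|<1/4$. Then $|t|>3/4$, and at least $3s/4$ indices $j\in S$ have $\sqrt s|v'_j|\le1/2$, hence $\sqrt s|v_j|\ge1/4$. Level $0$ has probability at least $1/2$, and on it $H_S$ has a single nonzero entry, equal to $\pm1$. So $\PP(\sqrt s|H_S^\top v_S|\ge1/4)\ge3/8$, and $\PP(|X^\top v|\ge1/4)\ge3/16$. This proves (a).

\textit{Step 4: decomposition of $\chi_k$.} By independence, $1+\chi_k=(1+\chi_k^G)(1+\chi_k^H)$, where the two factors are the corresponding quantities for $\omega G$ and $\omega H$. For either vector, let $\gamma_j\ge0$ be the squared norm of the Hoeffding component of its likelihood ratio on a given set of $j$ coordinates. Its divergence on $k$ coordinates is then $\sum_{j\ge1}\binom kj\gamma_j$. We will use $\binom kj\le(k/s)^j\binom sj$.

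For $\omega G$ we have $\gamma_j=(\E\,G_1\cdots G_j)^2$, taking $S=\{1,\dots,s\}$. The identity $\prod_{j\in S}(1+zG_j)=(1-z^2)^{s/2}$ shows that the odd terms vanish and that $\binom s{2j}\gamma_{2j}=\binom{s/2}j^2/\binom s{2j}\le1$. Hence
\begin{equation}\label{eq:chiG}
\chi_k^G\le2k^2/s^2\quad\text{for }k\le s/2,\qquad\chi_s^G\le s/2 .
\end{equation}
For $\omega H$, bounding the terms with $j\ge3$ together gives
\begin{equation}\label{eq:chiH}
\chi^H_k\le k\gamma_1+k^2\gamma_2+(k/s)^3\chi_s^H .
\end{equation}

\textit{Step 5: one coordinate.} With $b_{L+1}=0$, for $j\in S$,
\[
\PP(\omega H_j=\pm a_l)=\frac1{Zs}\Big[b_l\,\frac{1\pm\varrho_l}2+2b_{l+1}\,\frac{1\mp\varrho_{l+1}}2\Big].
\]
For $l<L$ we have $b_l\varrho_l=2b_{l+1}\varrho_{l+1}$, so the two probabilities are equal. The law of $\omega H_j$ thus differs from $\mu$ only at $\pm a_L$, and
\[
\gamma_1=\frac{b_L\varrho_L^2}{Zs}\le\frac{\delta2^{-L}}s\le\frac1N .
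\]

\textit{Step 6: several coordinates.} Let $\Lambda_k^H$ be the likelihood ratio of $k\le s$ coordinates of $\omega H_S$. Consider a point $x$ with $i\in\{1,2,3\}$ nonzero entries, the largest having modulus $a_l$. It can arise only from level $l$ or $l+1$, so its $P_S$-probability is at most $2b_l(3/s)^i$. Since $\mu(\{a_{l'}\})\ge b_l/(4s)$ for $l'\le l$, its $Q$-probability is at least $(b_l/4s)^i(1-3/s)^s$. Thus
\[
\Lambda_k^H(x)\le Cb_l^{1-i},\qquad\Lambda^H_k(0)\le C .
\]
Taking the expectation under $P_S$, we obtain
\[
1+\chi_s^H=P_S\Lambda_s^H\le C\sum_{l\le L}b_l\cdot b_l^{-2}\le C\,2^L/\delta\le CN/s .
\]
Next, $\gamma_2$ is the squared distance in $L^2(\mu^{\otimes2})$ from $\Lambda_2^H$ to the additive functions. The additive function $\Lambda_2^H(x,0)+\Lambda_2^H(0,y)-\Lambda_2^H(0,0)$ is bounded by $C$ and equals $\Lambda_2^H(x,y)$ unless $xy\ne0$. Hence
\[
\gamma_2\le2P_S\big(\Lambda_2^H1_{\{xy\ne0\}}\big)+\frac C{s^2}\le C\sum_{l\le L}\frac{b_l}{s^2}\cdot\frac1{b_l}+\frac C{s^2}\le\frac{C\log s}{s^2}.
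\]
Now \eqref{eq:chiH} reads $\chi_k^H\le k/N+Ck^2\log(s)/s^2+Ck^3N/s^4$. This is at most $Ck/N$ when $k\le s^2/(N\log s)$. Combining with \eqref{eq:chiG} proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
(a) Take $k=3A+6$ and $N=8C_0kn$. For small $c$ we have $k\le s^2/(N\log s)$, so Proposition \ref{p:hard} applies and gives $\chi_k\le1/(8n)$. Also $\delta\ge\psi_p(An)/C_p$. For a fixed $S'$ and uniform $S$,
\begin{equation}\label{eq:overlap}
\PP(|S\cap S'|\ge j)\le\binom sj(s/d)^j\le d^{-j/3}.
\end{equation}

\textit{Step 1: one query.} Fix a query $\phi$, and put $q=Q\phi$ and $x=\frac12\sqrt{q(1-q)/n}$. Suppose that $\cA=\{S:P_S\phi-q>x\}$ has probability $\alpha>0$. Then $0<q<1$, because $P_S\ll Q$. Let $S,S'$ be independent and uniform on $\cA$. By Cauchy--Schwarz, \eqref{eq:pair} and \eqref{eq:overlap},
\[
x^2\le{\rm Var}_Q(\phi)\,\E\chi_{|S\cap S'|}\le q(1-q)\Big(\frac1{8n}+\frac{C_0s^2d^{-k/3}}\alpha\Big).
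\]
Hence $\alpha\le8C_0s^4d^{-k/3}\le8C_0d^{-A-2/3}$. The same bound holds for deviations below $-x$. For every other $S$, the number $q$ is a valid answer under $P_S$, by Lemma \ref{l:valid}.

\textit{Step 2: the algorithm.} Let the oracle answer $Q\phi$ whenever this is valid, and $P_S\phi$ otherwise. Fix the internal randomness. Let $(\check\theta,\check f)$ be the output when every answer is $Q\phi$; it does not depend on $S$. Add to the queries of that run the query $\phi_0=(1+\omega\sgn\check f(X))/2$, for which $Q\phi_0=1/2$. By Step 1, for all but a fraction $Cd^{-2/3}$ of the sets $S$, the run under $P_S$ has this same output and
\begin{equation}\label{eq:phi0}
\big|P_S[\omega\sgn\check f(X)]\big|\le\frac1{2\sqrt n}\le\frac\delta2 .
\end{equation}
The last inequality holds for large $s$, since $k\le s$ implies $\delta\sqrt n\ge\min(\sqrt n,N^{1/p-1/2}/C_p)$.

\textit{Step 3: estimation and prediction.} If $\theta_S$ and $\theta_{S'}$ are both at distance less than $\delta/2$ from $\check\theta$, then $|S\cap S'|>s/2$. By \eqref{eq:overlap}, $\|\check\theta-\theta_S\|\ge\delta/2$ for all but a fraction $d^{-s/6}$ of the sets $S$.

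Put $U=X^\top\theta_S=\E[\omega\mid X]$, so that $\delta\le|U|\le1$. Let $\mathcal W$ be the event $\sgn\check f(X)\ne\sgn U$. By \eqref{eq:phi0},
\[
\E|U|1_{\mathcal W}=\tfrac12\big(\E|U|-\E\,U\sgn\check f(X)\big)\ge\delta/4 .
\]
On $\mathcal W$ we have $|\check f(X)-U|\ge|U|$. So \eqref{eq:knight} gives $\cE(\check f)\ge\frac{f_0}2\E\,U^21_{\mathcal W}\ge f_0\delta^2/8$. Averaging over the internal randomness and choosing one $S$ proves (a).

(b) Take $N=6C_0n/\log d$, which lies in $[2s,s^2]$, and $D=\lfloor s^2/(6C_0n)\rfloor$. For small $c$ we have $D\ge\max(16,4cs^2/n)$. Since $D\le s^2/(N\log s)$, Proposition \ref{p:hard} gives
\begin{equation}\label{eq:nfold}
(1+\chi_k)^n\le d^{k/6}\qquad\text{for }k\le D .
\end{equation}
Under $Q^{\otimes n}$, the block $(\omega_i,Y_i)_{i\le n}$ and the $d$ columns of the finer observations are independent. Take the Hoeffding decomposition of $\Lambda_S^{\otimes n}$ over the columns. Its component on a set $I$ vanishes unless $I\subset S$. In that case it equals the component of $\Lambda_I^{\otimes n}$ on $I$, whose squared norm is at most $(1+\chi_{|I|})^n$. The projection of $\E_S\Lambda_S^{\otimes n}-1$ on the statistics of column degree at most $D$ therefore has squared norm at most
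\[
\sum_{k=1}^D\binom dk\bigg[\binom sk\Big/\binom dk\bigg]^2(1+\chi_k)^n\le\sum_{k\ge1}\Big(\frac{s^2}d\Big)^kd^{k/6}\le2d^{-1/6}.
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:lang}]
We turn \eqref{eq:nfold} into a barrier at small overlap, in the spirit of \cite{FP}. Keep $D$ as above, so that $16\le D\le s/2$. Put $u=1/(ns^2)$ and
\[
M({\rm d}\theta)=e^{-\lambda[r_n(\theta)-r_n(0)]}\pi({\rm d}\theta).
\]
Let $z(\theta)$ be the $D$-th largest of the numbers $|\theta_j|$, $j\in S$, and set $h=\min\{1,(2z/u-1)_+\}$. The function $h$ is $(2/u)$-Lipschitz, and its gradient vanishes almost everywhere outside $\mathcal B=\{u/2<z<u\}$.

\textit{Step 1: the barrier.} Fix $\theta\in\mathcal B$ and let $I=\{j\in S:|\theta_j|\ge u\}$, so that $|I|<D$. Let $\theta'$ be $\theta$ with its coordinates in $S\setminus I$ set to zero. By Proposition \ref{p:hard}(a), $\lambda|r_n(\theta)-r_n(\theta')|\le nus^2=1$. Among the columns in $S$, the quantity $r_n(\theta')$ involves only those in $I$. Apply Cauchy--Schwarz, \eqref{eq:nfold}, and Lemma \ref{l:central} under $Q$ with $2\eta$ in place of $\eta$:
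\[
P_S^{\otimes n}e^{-\lambda[r_n(\theta)-r_n(0)]}\le e\,(1+\chi_D)^{n/2}\Big(Q^{\otimes n}e^{-2\lambda[r_n(\theta')-r_n(0)]}\Big)^{1/2}\le e\,d^{D/12}.
\]
The prior satisfies $\pi(|\theta_j|>u/2)\le4(\varsigma/u)^3\le4/d$, and so $\pi(z>u/2)\le(4s/d)^D\le(4d^{-2/3})^D$. Thus $\E M(\mathcal B)\le d^{-D/2}$ for large $d$.

\textit{Step 2: the start.} Since $\E\int\lambda|r_n(\theta)-r_n(0)|\,{\rm d}\pi\le2nd\varsigma=2$, the point $\vartheta_0$ lies in
\[
\mathcal G=\{\theta:\ h(\theta)=0,\ \lambda[r_n(\theta)-r_n(0)]\le\tfrac14\log d\}
\]
except with probability $8/\log d+(4d^{-2/3})^D$. On $\mathcal G$ we have $\pi\le d^{1/4}M$.

\textit{Step 3: the escape time.} Apply Lemma \ref{l:lz} conditionally on the data, with $t_0=d^{D/4}$. Since $u^{-2}\le s^8\le d^{8/3}$,
\[
\PP\Big(\vartheta_0\in\mathcal G,\ \sup_{t\le t_0}h(\vartheta_t)=1\Big)\le d^{1/4}\cdot18t_0\cdot\frac4{u^2}\,\E M(\mathcal B)\le72\,d^{3-D/4}\le\frac{72}d .
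\]
While $h(\vartheta_t)<1$, at least $s/2$ coordinates in $S$ have modulus below $u$. Then $\|\vartheta_t-\theta_S\|\ge(\delta-u\sqrt s)/\sqrt2\ge\delta/2$, because $\delta\ge c_0/\sqrt s$ and $s$ is large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:iso}]
\textit{Step 1: the design.} Put $m_1=\lceil s^{p/2}\rceil$, $m_2=\lceil m_1^{2-2/p}\rceil\le m_1$ and $a=(m_1+1)/m_2\in(1,s]$. We modify the construction of Section \ref{sc:hard}. Let $\omega$ be a uniform sign. Independently, with probability $m_1/(m_1+1)$, let $\omega H_S$ have a single nonzero entry, equal to $1$. Otherwise let it have $m_1$ entries $-1$ and $m_2$ entries $a$. The positions are uniformly random.

A given coordinate takes each of the values $1$ and $-1$ with the same probability $m_1/((m_1+1)s)$. Let $\mu$ give this mass to each of $\pm1$, mass $s^{-3}$ to each of $\pm a$, and the rest to $0$. Steps 3--5 of the construction are unchanged, and \eqref{eq:pair} still holds. With $\theta_S=\one_S/\sqrt s$ we have $X^\top\theta_S=\omega$. Assumptions \ref{a:noise} and \ref{a:ball} follow exactly as in Proposition \ref{p:hard}.

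Write a unit vector as $v=t\one_S/\sqrt s+v'$ with $v'\perp\one_S$. Then
\[
X^\top v=G^\top v+\sqrt sH_{S^c}^\top v_{S^c}+t\omega+\sqrt sH_S^\top v_S'.
\]
The first three terms have $L^2$ norms at most $\sqrt2$, $2$ and $1$. Given which of the two cases occurs, the last has second moment at most $\frac s{s-1}\|H_S\|^2$. This is at most $2$ in the first case and $10m_1^{2/p}$ in the second. Its $p$-th moment is thus at most $2+10m_1/(m_1+1)\le12$. The bound $17\|v\|$ follows.

\textit{Step 2: few coordinates.} Put $\zeta=s^{p/2-2}$. Under both $P_S$ and $Q$, for distinct $j,j'\in S$, the events $\{|H_j|=a\}$ and $\{H_jH_{j'}\ne0\}$ have probability at most $C\zeta$. The masses of $\pm1$ agree exactly. So the two laws of any $k$ coordinates of $\omega H_S$ are within $Ck^2\zeta$ in total variation. With \eqref{eq:chiG}, for any query $\phi$, $q=Q\phi$ and $|I|\le k\le s/2$, this gives
\begin{equation}\label{eq:core}
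|Q(\phi\Lambda_I)-q|\le Ck^2\zeta+\frac{2k}s\sqrt{q(1-q)}.
\end{equation}
Each atom of a single coordinate has $Q$-mass at least $s^{-4}$, so also $1+\chi_j\le s^{4j}$ for all $j$.

\textit{Step 3: one query.} Put $k=4A+4$ and $x=\max\{1/n,\frac12\sqrt{q(1-q)/n}\}$. Suppose that $\cA=\{S:P_S\phi-q>x\}$ has probability at least $d^{-A-1}$. As in \cite{ALWZ}, choose an inclusion-maximal $I$ with $\PP(I\subset S\mid\cA)\ge d^{-|I|/2}$. This probability is at most $d^{A+1}(s/d)^{|I|}$, so $|I|\le k$.

Let $\cA'=\{S\in\cA:I\subset S\}$. By maximality, $\PP(J\subset S\mid\cA')\le d^{-|J|/2}$ for every $J$ disjoint from $I$. Let $\bar\Lambda$ be the average of $\Lambda_S$ over $\cA'$, and let $S,S'$ be independent and uniform on $\cA'$. Then
\[
Q(\bar\Lambda-\Lambda_I)^2=\E\chi_{|S\cap S'|}-\chi_{|I|}\le\sum_{j\ge1}(sd^{-1/2})^js^{4(k+j)}\le\frac1{16n^2},
\]
because $d\ge s^{100A}$. With \eqref{eq:core} and $n\le c/(A^2\zeta)$, we obtain
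\[
Q(\phi\bar\Lambda)-q\le\frac1{2n}+\frac14\sqrt{q(1-q)/n}\le x,
\]
which contradicts $\cA'\subset\cA$. Hence $|P_S\phi-q|\le x$ for all but a fraction $2d^{-A-1}$ of the sets $S$. Steps 2 and 3 of the proof of Theorem \ref{t:main}(a), with $\delta=1$, finish the proof.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{l:stage}
Let Assumption \ref{a:mom} hold, and let $\theta_0$ be $s$-sparse with $\|\theta_0-\theta^*\|\le R$. Take any $m\ge1$, any $\cL\ge\log(4d/s)$, and $T=C_{\rm x}(m/\cL)^{1/p}$. With probability at least $1-e^{-\cL}$, the output of the stage satisfies $\cE(\bar\theta)\le10\,C_{\rm x}B\,(\cL/m)^{1-1/p}$.
\end{lemma}

\begin{proof}
The vector $\Delta=\theta^*-\theta_0$ has $\|\Delta\|_1\le B$. Let $w^*$ put mass $|\Delta_j|/B$ on $\sgn(\Delta_j)Be_j$ and spread the remaining mass uniformly. Its mean is $\Delta$, and
\[
\cK(w^*\|w_1)\le\log(2d\|w^*\|^2)\le\log(2d/s+2)\le\cL .
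\]
Put $h_t(u)=g_t^\top u/(BT)\in[-1,1]$ and $V_t=\langle w_t-w^*,h_t\rangle-\langle w_t,h_t^2\rangle$. Consider $\log\langle w_1,e^{-\sum_th_t}\rangle=\sum_t\log\langle w_t,e^{-h_t}\rangle$. Bound it above using $e^{-x}\le1-x+x^2$ on $[-1,1]$, and below by the Donsker--Varadhan formula. This gives
\begin{equation}\label{eq:hedge}
\sum_{t=1}^mV_t\le\cK(w^*\|w_1)\le\cL .
\end{equation}
Let $\E_t$ denote expectation given the past. For each $j$, both $\E(\tilde X^{(j)}/T)^2$ and $\E|X^{(j)}-\tilde X^{(j)}|/T$ are at most $(C_{\rm x}/T)^p=\cL/m$. By convexity of the loss and Minkowski's inequality,
\[
\E_tV_t\ge\frac{\cE(\theta_t)}{BT}-\frac{3\cL}m,\qquad\E_tV_t^2\le\frac{9\cL}m,\qquad|V_t|\le3 .
\]
Hence $\E_te^{-V_t/3}\le\exp(-\E_tV_t/3+\cL/m)$. By Markov's inequality, $\sum_t\E_tV_t\le\sum_tV_t+6\cL$ with probability at least $1-e^{-\cL}$. On this event $\sum_t\cE(\theta_t)\le10BT\cL$, and Jensen's inequality concludes.
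\end{proof}

\begin{lemma}\label{l:central}
Let Assumption \ref{a:noise} hold with $|\xi|\le C_\xi$, where $C_\xi\ge1$, and let $0<\eta\le f_0^2/(12C_\xi)$. For $u=u(X)$ and $\Gamma=\ell_\tau(\xi,u)-\ell_\tau(\xi,0)$, we have $\E[e^{-\eta\Gamma}\mid X]\le1-\eta^2\min(u^2,1)$.
\end{lemma}

\begin{proof}
Put $u_0=3C_\xi/f_0$. Since $f_0\le\min(\tau,1-\tau)$, we have $\Gamma\ge f_0|u|-2C_\xi$. If $|u|\ge u_0$, then $\Gamma\ge1$, and $e^{-\eta}\le1-\eta^2$. If $|u|<u_0$, then $\eta|\Gamma|\le\eta|u|\le1$, and $\E[\Gamma\mid X]\ge f_0u^2/(2u_0)\ge2\eta u^2$ as in \eqref{eq:knight}. Now apply $e^{-x}\le1-x+x^2$.
\end{proof}

\begin{lemma}\label{l:valid}
If $q\in[0,1]$ and $|P\phi-q|\le\max\{1/n,\frac12\sqrt{q(1-q)/n}\}$, then $q$ is a valid answer to $\phi$ under $P$.
\end{lemma}

\begin{proof}
Put $y=|P\phi-q|$ and $v=P\phi(1-P\phi)$, so that $q(1-q)\le v+y$. If $y>1/n$, then $4ny^2\le v+y\le v+ny^2$. Hence $y\le\sqrt{v/n}$.
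\end{proof}

\begin{lemma}\label{l:lz}
Let $M$ be a finite measure on $\mathbb R^d$ with a Lipschitz log-density, and let $(\vartheta_t)$ be its Langevin diffusion with initial measure $M$. For bounded Lipschitz $h$,
\[
\E_M\sup_{t\le t_0}|h(\vartheta_t)-h(\vartheta_0)|^2\le18\,t_0\int\|\nabla h\|^2\,{\rm d}M .
\]
\end{lemma}

\begin{proof}
The Lyons--Zheng decomposition \cite[Section 5.7]{FOT} states that $h(\vartheta_t)-h(\vartheta_0)=\frac12\mathcal M_t-\frac12(\mathcal M'_{t_0}-\mathcal M'_{t_0-t})$. Here $\mathcal M$ and $\mathcal M'$ are martingales for the forward and the time-reversed process, each with terminal second moment $2t_0\int\|\nabla h\|^2{\rm d}M$. Apply Doob's inequality to both.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194, 2021.
\bibitem{FP} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
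\bibitem{BLT} P. Bellec, G. Lecu\'e and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
\bibitem{BC} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 2011.
\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{BDT} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
\bibitem{CL} L.-Y. Chen and S. Lee. Sparse quantile regression. \emph{J. Econometrics} 235, 2023.
\bibitem{DT} A. Dalalyan and A. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. \emph{J. Comput. System Sci.} 78, 2012.
\bibitem{Fel} V. Feldman. Dealing with range anxiety in mean estimation via statistical queries. \emph{ALT}, 2017.
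\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.
\bibitem{GW} P. Gaillard and O. Wintenberger. Sparse accelerated exponential weights. \emph{AISTATS}, 2017.
\bibitem{Gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 2020.
\bibitem{Hop} S. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Inf. Inference} 12, 2023.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
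\bibitem{KW} J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132, 1997.
\bibitem{KB} R. Koenker and G. Bassett. Regression quantiles. \emph{Econometrica} 46, 1978.
\bibitem{Kun} D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv preprint, 2024.
\bibitem{LM} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 2017.
\bibitem{LN} C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.
\bibitem{Mai} T. T. Mai. A sparse PAC-Bayesian approach for high-dimensional quantile prediction. arXiv preprint, September 2024.
\bibitem{MG} I. Merad and S. Ga\"iffas. Robust methods for high-dimensional linear learning. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{RS} H. Rubin and T. Sellke. On the distributions of sums of symmetric random variables and vectors. \emph{Ann. Probab.} 14, 247--259, 1986.
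\bibitem{Sim} G. Simons. An unexpected expectation. \emph{Ann. Probab.} 5, 157--158, 1977.
\bibitem{SZF} Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 2020.
\bibitem{Zha} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{ZWJ} Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\bibitem{ZZZW} K. Zhou, X. Zhang, W. Zhang and D. Wang. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669, 2026.
\end{thebibliography}
\end{document}
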